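# CUR Similarity Matrices, Their Optimal Powers, and Dependent Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldroubi, Hamm, Koku, and Sekmen showed that every CUR decomposition of generic data from independent subspaces yields a matrix $Q$ such that $Q^{d_{\max}}$ is a similarity matrix, where $d_{\max}$ is the largest subspace dimension. We prove that $Q^2$ already is one, and that this exponent is optimal. We also give sharp exponents for data that are not generic.

We then remove the independence assumption. Suppose the $i$-th subspace has dimension $d_i$ and meets the sum of the others in dimension $\delta_i<d_i$. For almost every data set with at least $\max\{d_i+1,\,2\delta_i(\delta_i+1)\}$ points in that subspace, a deterministic polynomial-time algorithm based on CUR decompositions returns an exact similarity matrix. No condition on angles is needed, and the minimal number $d_i+1$ of points suffices for overlaps up to about $\sqrt{2d_i}$.

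## I. Introduction

This paper takes up two questions about the CUR approach to subspace clustering. The first is how high a matrix power the approach really needs. The second is whether it can handle subspaces that are not independent.

A CUR decomposition writes a matrix as $W=CU^\dagger R$, where $C$ and $R$ are column and row submatrices that cross in $U$. In subspace clustering, the columns of $W$ are drawn from unknown subspaces $S_1,\dots,S_M$ of dimensions $d_1,\dots,d_M$, and must be grouped accordingly. Put $Y=U^\dagger R$, and let $Q$ be the entrywise absolute value of $Y^*Y$. Aldroubi, Hamm, Koku, and Sekmen [1, Theorem 2], extending [2], proved that the nonzero entries of $Q^{d_{\max}}$ mark exactly the pairs of columns from a common subspace, provided the subspaces are independent and the data generic. Later work builds on this theorem [3] and restates it with the same exponent [4]. Dependent subspaces are left in [1] as a direction for future work.

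For dependent subspaces, $d_i+1$ random points from each $S_i$ almost surely determine the clusters [5], [6], but those results lead to nonconvex or combinatorial optimization problems. Efficient methods ask for more. Guarantees for sparse subspace clustering impose conditions on the angles between the subspaces and on the spread of the data [7], [8]. The algebraic methods of [9], [10] need enough points to determine the polynomials of degree $M$ vanishing on the union, hence at least $\binom{d_{\max}+1}{2}$ points. The tensor method of [11] assumes non-degeneracy of the lifted clusters. Random sampling [12], [13] can take time exponential in the dimension of an intersection (Section V-C), and so can the search for matroid separations by matroid intersection [14].

To our knowledge, no earlier polynomial-time guarantee covers $d_i+1$ points per subspace, arbitrary angles, and intersections whose dimension grows as a power of $d_i$.

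### A. Paper Contributions

- Under exactly the hypotheses of [1], the exponent $d_{\max}$ can be replaced by $2$, and not by $1$ (Theorem 2).
- We determine when some power of $Q$ is a similarity matrix. If any $\kappa$ points of a $d$-dimensional cluster are independent, the exponent $\min\{d,5\lfloor d/\kappa\rfloor\}$ then suffices for that cluster. Each of the two bounds is attained (Theorem 3).
- Our main result replaces independence by the condition that no subspace lies in the sum of the others. The number of extra points is governed by the overlaps rather than the dimensions, and it can be zero (Theorem 4).
- The same algorithm handles many arrangements in which every subspace lies in the sum of the others (Theorem 5).

### B. Layout

Sections II and III fix notation and collect facts about CUR decompositions. Section IV states the results, and Section V specializes them and compares them with earlier methods. The proofs are in Section VI, and Section VII lists what remains open.

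## II. Preliminaries

### A. Definitions and Basic Facts

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[n]=\{1,\dots,n\}$. We write $X^*$ for the adjoint, $X^{\mathsf T}$ for the transpose without conjugation, $X^\dagger$ for the Moore–Penrose pseudoinverse, and $\langle x,y\rangle=y^*x$. The submatrix formed by the columns indexed by $T$ is $X_T$. The matrices $\operatorname{abs}(X)$ and $\operatorname{bin}(X)$ are obtained by replacing each nonzero entry by its modulus and by $1$, respectively.

**Definition 1 (Overlap).** Given subspaces $S_1,\dots,S_M$, the *overlap* of $S_i$ is
$$\delta_i=\dim\Big(S_i\cap\sum_{j\ne i}S_j\Big).$$
The subspaces are *independent* if every $\delta_i$ is zero.

The largest overlap also appears in the identifiability analysis of [5].

**Definition 2 (Generic and Indecomposable Data).** A family of vectors in a $d$-dimensional space is *generic* if it has more than $d$ members and any $d$ of them are independent. It is *indecomposable* if it cannot be split into two nonempty parts whose spans meet only in $0$.

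### B. Assumptions

The data matrix $W=[w_1\cdots w_n]\in\mathbb K^{m\times n}$ has nonzero columns. The set $[n]$ is partitioned into unknown *clusters* $A_1,\dots,A_M$, and the columns of $W_{A_i}$ span $S_i$. We put
$$n_i=|A_i|,\qquad d_i=\dim S_i,\qquad p_i=d_i-\delta_i,\qquad \nu_i=n_i-d_i .$$
Thus $p_i$ is the rank lost when cluster $i$ is removed, and $n_i=p_i+\delta_i+\nu_i$. The data are *generic* if each cluster is generic in its subspace. Neither genericity nor independence is assumed unless stated.

**Definition 3 (Similarity Matrix).** A *similarity matrix* for $W$ is a symmetric $n\times n$ matrix whose $(a,b)$ entry is nonzero exactly when $a$ and $b$ lie in the same cluster.

"Almost every $W$" refers to Lebesgue measure on $S_1^{n_1}\times\dots\times S_M^{n_M}$, with the subspaces fixed. Such a statement holds with probability one when the points are drawn independently from arbitrary densities on their subspaces.

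## III. CUR Decomposition

We use the following form of the decomposition.

**Theorem 1 ([1, Theorem 1]).** *Let $C=W_J$ be a column submatrix of $W$, let $R$ be a row submatrix, and let $U=R_J$. If $\operatorname{rank}U=\operatorname{rank}W$, then $W=CU^\dagger R$.*

Let $Y=U^\dagger R$ have columns $y_1,\dots,y_n$. Since $W=CY$ and $R$ consists of rows of $W$, we have $\ker Y=\ker W$. So the $y_a$ satisfy the same linear relations as the $w_a$. Moreover, $Y_J=U^\dagger U$ is the orthogonal projection onto the range of $U^\dagger$, which contains every $y_a$. Hence $Y_JY_J^*y_a=y_a$, that is,
$$y_a=\sum_{j\in J}\langle y_a,y_j\rangle\, y_j\qquad(a\in[n]).\tag{3.1}$$
In other words, the selected columns become a Parseval frame.

A *dual* of $W$ is a matrix whose rows form a basis of $\ker W$. This is the Gale transform [15], and it represents the dual matroid [16]. Two duals differ by an invertible left factor. If $U$ is square and invertible, then, with the columns in $J$ listed first,
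$$Y=[\,I\;\;X\,]\qquad\text{and}\qquad Y'=[\,-X^{\mathsf T}\;\;I\,]\tag{3.2}$$
for some $X$, where $Y'$ is a dual of $W$. The columns of $Y$ and $Y'$ keep their original labels.

## IV. Subspace Clustering via CUR Decomposition

We begin with the question of the exponent. In the next two theorems, $W=CU^\dagger R$ is any decomposition as in Theorem 1, $Y=U^\dagger R$, and $Q$ is either $\operatorname{abs}(Y^*Y)$ or $\operatorname{bin}(Y^*Y)$.

**Theorem 2.** *If the subspaces are independent and the data are generic, then $Q^2$ is a similarity matrix for $W$. For every value $d_{\max}\ge2$, the matrix $Q$ itself can fail to be one.*

When every $n_i\ge2d_i-1$, the first assertion follows from the pigeonhole argument behind the complement property in phase retrieval [17]. For fewer points, the identity (3.1) is essential (Section V-B).

**Theorem 3.** *Some positive power of $Q$ is a similarity matrix if and only if the subspaces are independent and every cluster is indecomposable. Suppose this holds, and that any $\kappa_i$ columns of cluster $i$ are independent, where $1\le\kappa_i\le d_i$. Then $Q^\ell$ is a similarity matrix whenever*
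$$\ell\ \ge\ \max_i\,\min\{d_i,\;5\lfloor d_i/\kappa_i\rfloor\}.$$
*Both bounds are attained, already for one subspace. For every $d$, some example of dimension $d$ requires $\ell\ge d$. For all integers $q\ge1$ and $\kappa>2q$, some example with $\lfloor d/\kappa\rfloor=q$ requires $\ell\ge5q$.*

The first sentence of Theorem 3 has precedents. For invertible $U$, it amounts to the fundamental-circuit test for matroid connectivity [16]. For $C=W$, a connectivity criterion appears in [18, Appendix C]. The main new content is the bound in terms of $\kappa_i$ and its sharpness.

Theorem 3 shows that dependent subspaces call for a matrix other than $Y^*Y$. We delete some rows of $Y$, and replace the inner product by a symmetric bilinear form for which every column is orthogonal to itself. Zeros then appear within a cluster, instead of between clusters.

A *run* is a proper, possibly empty, set of cyclically consecutive rows of a matrix.

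**Algorithm 1 (CUR Splitting).** The only input is $W$. Call $\mathrm{Split}([n])$, where $\mathrm{Split}(A)$ does the following.

1. Compute any CUR decomposition of $W_A$ with invertible $U$, and form $Y$ and $Y'$ as in (3.2).
2. First for $F=Y$ and then for $F=Y'$, do the following for each run $K$ of $F$.
   - Let $E$ be $F$ with the rows in $K$ deleted. Find any nonzero $B=B^{\mathsf T}$ such that $\Gamma=E^{\mathsf T}BE$ has zero diagonal. This is a homogeneous linear system in $B$. If it has no nonzero solution, go to the next run.
   - For each nonzero row of $\Gamma$, let $T\subset A$ be the set of positions of its zeros. Let $T^\circ$ consist of those $a\in T$ for which column $a$ of $F$ lies in the span of $F_{T\setminus\{a\}}$. If $T^\circ\ne\emptyset$, call $\mathrm{Split}(T^\circ)$ and $\mathrm{Split}(A\setminus T^\circ)$, and return.
3. If no split was found, declare $A$ a cluster.

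The output is the matrix $\Xi_W$ whose $(a,b)$ entry is $1$ if $a$ and $b$ lie in the same declared cluster, and $0$ otherwise.

**Theorem 4.** *Suppose that no $S_i$ is contained in the sum of the others and that $n_i>d_i$ for all $i$. Suppose also that at least one of the following holds:*

*(a) $n_i\ge2\delta_i(\delta_i+1)$ for all $i$;*

*(b) $n_i\ge d_i+\tfrac12\delta_i(\delta_i+1)$ for all $i$;*

*(c) $d_i\ge\tfrac12\delta_i(\delta_i+3)$ for all $i$.*

*Then, for almost every $W$, Algorithm 1 returns a similarity matrix, whichever CUR decompositions and matrices $B$ it chooses. It uses $O(M(mn^2+n^6))$ arithmetic operations and zero tests.*

Independent subspaces are the case $\delta_i=0$, in which all three conditions are automatic. Condition (c) asks for no points beyond the $d_i+1$ of [1]. That number cannot be lowered even for independent subspaces. If $n_i=d_i\ge2$ for all $i$, the columns are linearly independent, and every partition with the same part sizes fits the model.

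The last theorem allows a subspace to lie in the sum of the others.

**Theorem 5.** *Let $s_i$ be integers with $1\le s_i\le d_i$ and $n_i\ge d_i+\max\{1,\binom{s_i}{2}\}$. Suppose that for every $I\subset[M]$ with $|I|\ge2$, the number*
$$\rho_I=\dim\sum_{i\in I}S_i-\sum_{i\in I}(d_i-s_i)$$
*is positive and satisfies $\rho_I(\rho_I+1)>\sum_{i\in I}s_i(s_i+1)$. Then the conclusion of Theorem 4 holds.*

Besides Gale duality, Algorithm 1 borrows two ideas. Differentiating a polynomial that vanishes on the data comes from generalized PCA [9]. Looking for quadratic relations after deleting rows of a systematic generator matrix is the technique of squaring a shortened code, used in the cryptanalysis of McEliece-type systems [19]. The main step here is to show that, for any choice of $C$, some run of $Y$ or $Y'$ reduces one subspace to a dimension determined by its few points while keeping the union on a quadric.

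## V. Special Cases

### A. Shape Interaction Matrix and Low-Rank Representation

Let $W=U_r\Sigma_rV_r^*$ be the skinny singular value decomposition. The matrix $V_rV_r^*$ is the shape interaction matrix of Costeira and Kanade [20], and it solves the noise-free Low-Rank Representation problem [21]. It need not be a similarity matrix [2]. One squaring repairs this in every dimension.

**Corollary 1.** *For generic data from independent subspaces, $\operatorname{abs}(V_rV_r^*)^2$ is a similarity matrix.*

### B. Basis Framework of [2]

In [2], the matrix $Y$ is replaced by the coordinate matrix of the data in a basis drawn from the subspaces, but not necessarily from the data. There the exponent $d_{\max}$ cannot be lowered. For $d\ge2$, the vectors
$$e_1,\ e_1+e_2,\ \dots,\ e_{d-1}+e_d,\ e_d\tag{5.1}$$
are generic in $\mathbb K^d$, since their only linear relation involves all of them. In the standard basis, their non-orthogonality graph is a path of length $d$. Theorem 2 thus shows a real advantage of selecting $C$ from the data.

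### C. Two Intersecting Subspaces

Let two subspaces of dimension $d=\delta(\delta+3)/2$ meet in dimension $\delta\ge1$, and take $d+1$ random points from each. By Theorem 4(c), Algorithm 1 clusters them in polynomial time. By Theorem 3, no power of any $Q$ does so. The algebraic methods of [9], [10] would need on the order of $d^2$ points.

The Hardt–Moitra procedure [12], [13] draws $r=2d-\delta$ columns at random until they are dependent. By property (G1) in Section VI, a minimal dependent set meeting both clusters spans $S_1+S_2$, and so has $r+1$ elements. A draw therefore succeeds only if all $\delta+2$ omitted columns lie in one cluster. This has probability at most $2^{-\delta-1}$, so the expected number of draws is $2^{\Omega(\sqrt d)}$.

### D. Subspaces in General Position

Independence of $M$ subspaces of dimension $d$ requires $m\ge Md$. For large $M$, the next result saves nearly $s$ ambient dimensions per subspace.

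**Corollary 2.** *Suppose that $\dim\sum_{i\in I}S_i=\min\{m,|I|d\}$ for all $I$, where $d\le m$. If $1\le s\le d$,*
$$m\ge M(d-s)+\sqrt M\,(s+1),\qquad\text{and}\qquad n_i\ge d+\max\Big\{1,\binom s2\Big\}\ \text{ for all } i,$$
*then Algorithm 1 returns a similarity matrix for almost every $W$.*

## VI. Proofs

### A. Some Useful Lemmata

The first two lemmata serve Theorems 2 and 3. Let $\mathcal G$ be the graph on $[n]$ in which distinct $a,b$ are adjacent when $\langle y_a,y_b\rangle\ne0$. The matrix $Q$ is symmetric and nonnegative, with positive diagonal. Hence $Q^\ell(a,b)\ne0$ exactly when $a$ and $b$ are at distance at most $\ell$ in $\mathcal G$.

The following is a form of the block structure found in [1, Theorem 3].

**Lemma 1.** *For $T\subset[n]$, the spans of $W_T$ and $W_{[n]\setminus T}$ meet only in $0$ if and only if no edge of $\mathcal G$ leaves $T$.*

*Proof.* We may replace $W$ by $Y$. Orthogonal spans meet only in $0$, which gives one direction. For the other, let $a\in T$. By (3.1),
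$$y_a-\sum_{j\in J\cap T}\langle y_a,y_j\rangle y_j=\sum_{j\in J\setminus T}\langle y_a,y_j\rangle y_j ,$$
so both sides vanish. Pairing the right side with $y_a$ gives $\sum_{j\in J\setminus T}|\langle y_a,y_j\rangle|^2=0$. Thus $y_a$ lies in the span of $Y_{J\cap T}$ and is orthogonal to that of $Y_{J\setminus T}$. By symmetry, the latter span contains $y_b$ for every $b\notin T$. ∎

Put $N(a)=\{j\in J:\langle y_a,y_j\rangle\ne0\}$, and call $a$ *ordinary* if $N(a)\ne\{a\}$.

**Lemma 2.** *If $a$ is ordinary, the columns indexed by $N(a)\cup\{a\}$ are dependent. Every edge of $\mathcal G$ has an ordinary endpoint.*

*Proof.* Since $y_a\neq0$, (3.1) shows that $N(a)$ is nonempty. If $a$ is ordinary, $N(a)$ contains some $j\ne a$, so (3.1) is a nontrivial relation. If adjacent vertices $a,b$ were both not ordinary, both would lie in $J$, and then $b\in N(a)=\{a\}$. ∎

The remaining lemmata serve Theorems 4 and 5. Call the data *strongly generic* if $n_i>d_i$ for all $i$ and the following hold.

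**(G1)** If $a\in A_i$, $a\notin T$, and $w_a\in\operatorname{span}W_T$, then $S_i\subset\operatorname{span}W_T$.

**(G2)** If $P\subset A_i$, $|P|<d_i$, and $\binom{d_i-|P|}{2}\le\nu_i$, then no nonzero quadratic form on $S_i/\operatorname{span}W_P$ vanishes at the images of all $w_a$ with $a\in A_i$.

Arguments of the type (G1) underlie the uniqueness results of [5], [6]. Property (G1) implies genericity, because $d_i-1$ columns cannot span $S_i$. Strong genericity is preserved when whole clusters are discarded, and under linear maps that are injective on the span of the data.

**Lemma 3.** *If $n_i>d_i$ for all $i$, then almost every $W$ is strongly generic.*

*Proof.* Draw the columns independently from Gaussian distributions on their subspaces. There are finitely many conditions to check.

For (G1), condition on $W_T$. If its span does not contain $S_i$, it meets $S_i$ in a proper subspace, which $w_a$ almost surely avoids.

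For (G2), condition on $W_P$. The quotient almost surely has dimension $s=d_i-|P|$, so its quadratic forms make up a space of dimension $\binom{s+1}{2}$. The cluster has $\nu_i+s\ge\binom{s+1}{2}$ other points, and their images are independent and have densities. The zero set of a nonzero form is null. Hence each point in turn almost surely lowers the dimension of the space of forms vanishing at the previous points, until that space is zero. ∎

The next lemma says that duality exchanges $p_i$ with $\nu_i$ and preserves the overlaps.

**Lemma 4.** *Suppose $\delta_i<d_i<n_i$ for all $i$. Regard a dual $W'$ of $W$ as a data matrix with the same clusters, for the subspaces $S_i'=\operatorname{span}W'_{A_i}$. Its parameters are*
$$(p_i',\delta_i',\nu_i')=(\nu_i,\delta_i,p_i).$$
*For almost every $W$, all duals of $W$ are strongly generic.*

*Proof.* Let $r=\operatorname{rank}W$. Restriction of $\ker W$ to the coordinates in $T$ has a kernel isomorphic to $\ker W_{[n]\setminus T}$. Therefore
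$$\operatorname{rank}W'_T=|T|-r+\operatorname{rank}W_{[n]\setminus T}.$$
For $T=A_i$, this gives $d_i'=n_i-p_i=\nu_i+\delta_i$, so $\nu_i'=p_i$. For $T=[n]\setminus A_i$, it gives the rank $(n-r)-\nu_i$, so $p_i'=\nu_i$ and $\delta_i'=\delta_i$. In particular, $0<d_i'<n_i$.

Now fix one data matrix $W_0$ and a dual $W_0'$, with subspaces $S_i'$. Let $G$ range over the $n\times n$ matrices that are block diagonal with respect to the clusters. The linear maps $G\mapsto W_0G$ and $G\mapsto W_0'G$ are onto $\prod S_i^{n_i}$ and $\prod (S_i')^{n_i}$, respectively. Under a linear surjection, a set is null exactly when its preimage is null.

By Lemma 3, $W_0'G$ is strongly generic for almost every $G$. Almost every $G$ is invertible, and $G\mapsto G^{-\mathsf T}$ is a diffeomorphism of the invertible block diagonal matrices. Hence $W_0'G^{-\mathsf T}$ is also strongly generic for almost every $G$. This matrix has full row rank $n-r$, and
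$$(W_0G)(W_0'G^{-\mathsf T})^{\mathsf T}=W_0(W_0')^{\mathsf T}=0,$$
so it is a dual of $W_0G$. Thus almost every $W$ has a strongly generic dual. All its other duals differ from that one by an invertible left factor. ∎

Finally, we analyze one pass through Step 2. Let $F$ be $Y$ or $Y'$, with $r$ rows. Each row has a *pivot column*, namely the column of the identity block in (3.2) with its $1$ in that row. We say the row *belongs* to the cluster of its pivot column.

From now on, subspaces and parameters refer to $F$. If $k_i$ rows belong to cluster $i$, then
$$p_i\le k_i\le d_i,\tag{6.1}$$
because the pivot columns form a basis and the other clusters have rank $r-p_i$. Deleting a set $K$ of rows amounts to passing to the quotient $\mathbb K^r/Z$, where $Z$ is the span of the pivot columns of $K$.

**Lemma 5.** *Suppose that $F$, with columns indexed by $A$, is strongly generic. Let $K$ be a run of which $c_i$ rows belong to cluster $i$.*

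*(i) Every set $T^\circ$ formed in Step 2 is a union of clusters, and $T^\circ\ne A$.*

*(ii) Suppose that $c_i<d_i$ and $\binom{d_i-c_i}{2}\le\nu_i$ for some $i$. Then every admissible $B\ne0$ produces a nonempty $T^\circ$.*

*(iii) If $c_i<p_i$ for two different clusters, then an admissible $B\ne0$ exists.*

*Proof.* (i) A nonzero row of $\Gamma$ has the form $g^{\mathsf T}F$. Thus $T\ne A$, and $T$ indexes the columns in the hyperplane $H=\{x:g^{\mathsf T}x=0\}$. If $T^\circ$ meets $A_i$, then $S_i\subset H$ by (G1), so $A_i\subset T$. If $A_i\subset T$, then $A_i\subset T^\circ$, since each column of a generic cluster is a combination of the others. Hence $T^\circ$ is the union of the clusters contained in $T$.

(ii) The matrix $B$ defines a quadratic form on $\mathbb K^r/Z$ that vanishes at the images of all columns. Let $Z_i\subset Z$ be the span of the $c_i$ pivot columns of $K$ in cluster $i$. By (G2), the pullback of the form to $S_i/Z_i$ is zero. Polarization gives $\Gamma(a,b)=0$ for all $a,b\in A_i$.

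Since $E$ has full row rank, $\Gamma\ne0$. If some row of $\Gamma$ indexed by $A_i$ is nonzero, its zero set contains $A_i$. Otherwise, by symmetry, all columns indexed by $A_i$ vanish, and the zero set of any nonzero row contains $A_i$. In both cases, the proof of (i) gives $A_i\subset T^\circ$.

(iii) Call the two clusters $1$ and $2$. For $j=1,2$, the space $Z+\sum_{i\ne j}S_i$ has dimension at most $r-p_j+c_j<r$. Choose a nonzero linear form $\varphi_j$ vanishing on it. Then $\varphi_1\varphi_2$ is a nonzero quadratic form on $\mathbb K^r/Z$ that vanishes on the image of every $S_i$. ∎

### B. Proof of Theorem 2

By Lemma 1, no edge joins different clusters. Fix a cluster $A_i$, and put $d=d_i$, $J_i=J\cap A_i$, and $k=|J_i|$. For $a\in A_i$ we have $N(a)\subset J_i$, so (3.1) shows that $k\ge d$.

Any $d$ vectors $y_b$ of the cluster span a space containing $y_a$. Hence at most $d-1$ of the cluster's vectors are orthogonal to $y_a$, and
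$$|N(a)|\ge k-d+1.$$
If $a$ is ordinary, Lemma 2 and genericity give $|N(a)\cup\{a\}|\ge d+1$, so also
$$|N(a)|\ge d.$$

Suppose $k>d$. The first inequality makes every vertex of the cluster ordinary. Adding the two inequalities gives $|N(a)|>k/2$. Any two of the sets $N(a)$ therefore intersect, and the cluster has diameter at most $2$.

Suppose $k=d$. Then $A_i\setminus J_i$ is nonempty. Each of its vertices is ordinary, hence adjacent to all of $J_i$. The cluster contains a spanning complete bipartite graph, and again has diameter at most $2$.

For optimality, take $W=[\,I_d\;\;\mathbf 1\,]$ with $d\ge2$, where $\mathbf 1$ is the all-ones vector, and let $C=I_d$ and $R=W$. The data are generic in $\mathbb K^d$, but $Q(1,2)=0$. ∎

### C. Proof of Theorem 3

*The criterion.* Some power of $Q$ is a similarity matrix exactly when the components of $\mathcal G$ are the clusters. By Lemma 1, no edge joins different clusters exactly when the subspaces are independent. In that case, Lemma 1 applied to subsets of $A_i$ shows that $A_i$ is connected exactly when it is indecomposable.

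*The upper bounds.* Let $a_0,\dots,a_D$ be a shortest path in a cluster with parameters $d$ and $\kappa$. For $0\le u<D$, the vector $y_{a_{u+1}}$ is orthogonal to $y_{a_0},\dots,y_{a_{u-1}}$, but not to $y_{a_u}$. So $y_{a_0},\dots,y_{a_{D-1}}$ are independent, and $D\le d$.

Next, for each $u\in\{0,5,10,\dots\}$ with $u<D$, choose an ordinary vertex $b_u\in\{a_u,a_{u+1}\}$. By Lemma 2, the vectors indexed by $N(b_u)\cup\{b_u\}$ are dependent. There are thus more than $\kappa$ of them, and their span has dimension at least $\kappa$. Distinct $b_u$ are at distance at least $4$, so these spans are mutually orthogonal. Hence $\kappa\lceil D/5\rceil\le d$, which gives $D\le5\lfloor d/\kappa\rfloor$.

*Sharpness.* In the examples below, $R=W$ and $CC^*=I$, so that $Y^*Y=W^*W$. Their graphs are connected, so the data are indecomposable by Lemma 1.

The bound $d$ is trivially attained for $d=1$. For $d\ge2$, adjoin $e_2,\dots,e_{d-1}$ to (5.1) and take $C=I_d$. The distance from $e_1$ to $e_d$ is then $d$.

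For the other bound, fix $q\ge1$ and $\kappa>2q$, so that $\kappa\ge3$. A *block* is a Euclidean space with a Parseval frame and two nonzero vectors $\alpha,\beta$. We use three kinds.

- An *end block* is $\mathbb R$, with the frame $\{1\}$ and $\alpha=\beta=1$.
- A *small block* is $\mathbb R^2$, with the frame $\{e_1,e_2\}$, $\alpha=e_1+e_2$, and $\beta=e_1-e_2$.
- A *large block* is $\mathbb R^\kappa$, with the frame and vectors constructed next.

Take $2\kappa-2$ generic vectors in $\mathbb R^\kappa$, and divide them into sets $\mathcal A,\mathcal B$ of size $\kappa-1$. Choose nonzero vectors $\varphi\perp\mathcal B$ and $\psi\perp\mathcal A$. For positive weights $\omega_f$, put $\Sigma=\sum_{f\in\mathcal A\cup\mathcal B}\omega_fff^{\mathsf T}$. Then
$$\Sigma\varphi=\sum_{f\in\mathcal A}\omega_f\langle\varphi,f\rangle f,\qquad \Sigma\psi=\sum_{f\in\mathcal B}\omega_f\langle\psi,f\rangle f,$$
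and all the inner products shown are nonzero. As the weights vary, these two vectors range independently over open subsets of the hyperplanes $\operatorname{span}\mathcal A$ and $\operatorname{span}\mathcal B$. Choose them in turn outside finitely many subspaces of dimension $\kappa-2$, so that any $\kappa-1$ members of $\mathcal A\cup\mathcal B\cup\{\Sigma\varphi,\Sigma\psi\}$ are independent.

The frame of the large block consists of the vectors $\sqrt{\omega_f}\,\Sigma^{-1/2}f$, and we set $\alpha=\Sigma^{1/2}\varphi$ and $\beta=\Sigma^{1/2}\psi$. Any $\kappa-1$ of these $2\kappa$ vectors are independent, and $\alpha\perp\beta$. The frame vectors not orthogonal to $\alpha$ are those coming from $\mathcal A$, and the ones not orthogonal to $\beta$ are those coming from $\mathcal B$. The two halves of the frame are not mutually orthogonal, since $2\kappa-2>\kappa$.

Now form the orthogonal sum of the chain
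$$\text{end, large, small, large, }\dots\text{, small, large, end},$$
with $q$ large blocks. Its dimension is $d=q(\kappa+2)$, so $\lfloor d/\kappa\rfloor=q$. Let $C$ consist of all frame vectors. Let $W$ consist of $C$ and one *link* for each pair of consecutive blocks, equal to $\beta$ of the first plus $\alpha$ of the second.

The graph is connected, and a path between the two end vectors passes through every link. Consecutive links are at distance $3$ across a large block and $2$ across a small one. The end vectors are therefore at distance $2+3q+2(q-1)=5q$.

It remains to show that every nontrivial relation among the columns has more than $\kappa$ terms. A relation without links restricts to a nontrivial relation in the generic frame of some large block, so the claim holds. If a link occurs, project the relation onto the large block it touches. At least $\kappa$ terms must be frame vectors or links of that block. A further term is needed to cancel the component of the link in its other block. ∎

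### D. Proof of Theorem 4

Discarding clusters does not increase overlaps, so the hypotheses hold for every nonempty union $A$ of clusters. By Lemmas 3 and 4, for almost every $W$, all these finitely many matrices $W_A$ and all their duals are strongly generic. Fix such a $W$. Then $Y$ and $Y'$ are strongly generic whenever $\mathrm{Split}$ is called on a union of clusters.

By Lemma 5(i), every split divides $A$ into two nonempty unions of clusters. In particular, a single cluster is never split. We must show that a split is found whenever $A$ contains at least two clusters.

Pick any two of them, labelled $1$ and $2$. Compute all parameters within $A$, and put $\tau_j=\binom{\delta_j+1}{2}$. By Lemma 5(ii) and (iii), it suffices to find a run of $Y$ or $Y'$ such that, for the parameters of that matrix,
$$c_1<p_1,\qquad c_2<p_2,\qquad \binom{d_j-c_j}{2}\le\nu_j\ \text{ for some }j\in\{1,2\}.\tag{6.2}$$

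*Case 1: $\nu_1\ge\tau_1$ and $\nu_2\ge\tau_2$.* Let $K$ be the shortest initial segment of the rows of $Y$ such that $c_j=p_j-1$ for some $j\in\{1,2\}$. It exists by (6.1), because $p_1,p_2\ge1$. Then $c_1<p_1$ and $c_2<p_2$, so $K$ is a run. Also $d_j-c_j=\delta_j+1$, and (6.2) follows. This covers hypothesis (b).

*Case 2: $p_1\ge\tau_1$ and $p_2\ge\tau_2$.* By Lemma 4, Case 1 applies to $Y'$. This covers hypothesis (c).

*Case 3: neither of the above.* Now (a) holds, so $p_j+\delta_j+\nu_j\ge4\tau_j$. One of the two clusters has $p_j<\tau_j$, and one has $\nu_j<\tau_j$. They are different clusters, since $\delta_j\le\tau_j$. Passing from $Y$ to $Y'$ exchanges the two properties. After doing so if necessary, and relabelling, we may assume
$$p_1<\tau_1,\qquad \nu_2<\tau_2,\qquad \delta_1\le\delta_2 .$$
Since $p_1\ge1$, we have $\delta_1\ge2$. Hypothesis (a) gives
$$\nu_1>3\tau_1-\delta_1\ge\tfrac32\delta_1^2,\qquad p_2>3\tau_2-\delta_2\ge2\tau_2 .$$
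Consequently,
$$\frac{\delta_2}{p_2}<\frac1{\delta_2+1}\le\frac1{\delta_1+1}<\frac{\delta_1}{2p_1}.\tag{6.3}$$

Put $c=\max\{0,\,p_1-\lfloor\delta_1/2\rfloor\}$. Then $c<p_1$ and $d_1-c\le\frac32\delta_1$, so
$$\binom{d_1-c}{2}\le\tfrac98\delta_1^2\le\nu_1.$$
It remains to find a run with $c_1=c$ and $c_2<p_2$. If $c=0$, take the empty run.

Otherwise, for each of the $k_1$ rows belonging to cluster $1$, consider the shortest run that starts at this row and contains $c$ rows of cluster $1$. These are proper subsets, since $c<p_1\le k_1$. Each row of cluster $2$ lies in exactly $c-1$ of these $k_1$ runs. By averaging, (6.1), and (6.3), one of them satisfies
$$c_2\le\frac{k_2(c-1)}{k_1}\le(p_2+\delta_2)\Big(1-\frac{\delta_1}{2p_1}\Big)<(p_2+\delta_2)\Big(1-\frac{\delta_2}{p_2}\Big)\le p_2 .$$
This proves (6.2). The declared clusters are therefore $A_1,\dots,A_M$.

*Cost.* There are $2M-1$ calls. In each, Gaussian elimination performs Step 1 in $O(mn^2)$ operations, and there are $O(n^2)$ runs. For each run, $B$ solves at most $n$ linear equations in at most $n^2$ unknowns, at cost $O(n^4)$. Each of the at most $n$ sets $T^\circ$ is the union of the supports of a basis of $\ker F_T$, and costs $O(n^3)$. ∎

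### E. Proof of Theorem 5

For almost every $W$, the data are strongly generic by Lemma 3. So are the duals of each single cluster, by Lemma 4 applied to one subspace. Hence a single cluster is never split, and any split obtained from $Y$ respects the clusters. Since $Y$ is examined before $Y'$, it suffices to show that $Y$ yields a split of $A=\bigcup_{i\in I}A_i$ whenever $|I|\ge2$.

Let $K$ be the longest initial segment of the rows of $Y$ such that $c_i\le d_i-s_i$ for all $i\in I$. Choose subspaces $\widetilde Z_i\subset S_i$ of dimension $d_i-s_i$ containing the pivot columns of $K$ in cluster $i$. Put $\widetilde Z=\sum_{i\in I}\widetilde Z_i$, so that $Z\subset\widetilde Z$.

The quotient $\mathbb K^r/\widetilde Z$ has dimension at least $\rho_I>0$. Thus $K$ is not the set of all rows, and by maximality $c_i=d_i-s_i$ for some $i$. This cluster satisfies the hypothesis of Lemma 5(ii).

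The image of each $S_i$ in the quotient has dimension at most $s_i$. Vanishing on all these images imposes at most
$$\sum_{i\in I}\binom{s_i+1}{2}<\binom{\rho_I+1}{2}$$
linear conditions on a quadratic form. So some nonzero form vanishes on all of them. Its pullback to $\mathbb K^r/Z$ gives an admissible $B\ne0$, and Lemma 5(ii) provides the split. The cost is as before. ∎

### F. Proofs of Corollaries

*Proof of Corollary 1.* Take $C=U=R=W$ in Theorem 2. Then $Y=W^\dagger W=V_rV_r^*$ is an orthogonal projection, so $Y^*Y=V_rV_r^*$. ∎

*Proof of Corollary 2.* Apply Theorem 5 with $s_i=s$, and let $|I|\ge2$. If $|I|d\le m$, then $\rho_I=|I|s$, so $\rho_I(\rho_I+1)>|I|s(s+1)$. Otherwise $\rho_I=m-|I|(d-s)\ge\sqrt M(s+1)$, so $\rho_I^2>|I|s(s+1)$. ∎

## VII. Concluding Remarks

For the similarity matrix of [1], the optimal exponent is $2$, and independence of the subspaces is necessary. The CUR factor $U^{-1}R$ nevertheless carries enough information to cluster dependent subspaces efficiently, often from no more points than in the independent case.

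*Future Directions*

- All results here concern noise-free data and exact arithmetic. Theorems 4 and 5 also exclude a null set of data. Some such exclusion is unavoidable, since a generic cluster may contain a point of $S_i\cap S_j$. A stability theory would need quantitative forms of (G1) and (G2).
- We have not proved that the quadratic dependence on $\delta_i$ is necessary. We do not know whether a polynomial-time algorithm can cluster almost every data set with $O(d)$ points per subspace when the overlaps are proportional to $d$.
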